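# Global convergence in narrow ReLU networks with subquadratic input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the square loss is known to train a two-layer ReLU network of logarithmic width to zero loss on $n$ whitened data points when the input dimension satisfies $d=\Omega(n^2)$. Dana, Pillaud-Vivien and Bach proved this and asked whether $d=\Omega(n)$ is enough. We show that under their hypotheses it is not. For every $d$ between $n^{1+\gamma}$ and $n^{3/2-\gamma}$ we construct a centered, whitened distribution on which gradient flow fails to interpolate with high probability, although the Gram matrix of the sample tends to the identity. We then show that the exponent $3/2$ is exact when neurons are initialized with outputs of order one. At this scale the same construction fails, while $d=\tilde\Omega(n^{3/2})$ gives exponential convergence for every whitened distribution with a concentrated Gram matrix and any bounded labels. At the same scale, linear dimension suffices for small loss: the training loss falls to $O(n/d)$.

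## 1 Introduction

When the input dimension $d$ exceeds the sample size $n$, a ReLU network with two neurons can fit any labels on generic inputs. It is much less clear that training will find such a fit. A ReLU neuron receives no gradient from a point on which it is inactive. Updates driven by the other points can therefore deactivate a point on every neuron that could fit it, after which it may never be learned. Very wide networks avoid this because each neuron barely moves. In a network of width $O(\log n)$ the neurons must move substantially, and a constant fraction of their activations change.

Dana et al. (2025) proved that width $O(\log n)$ nonetheless suffices if the Gram matrix of the inputs is within $O(n^{-1/2})$ of a diagonal matrix in operator norm. For random whitened inputs this means $d=\Omega(n^2)$. They ask how large $n$ can be under the same distributional hypotheses, and single out reaching $n$ of order $d$ as an important open question. It is a natural target, since the Gram matrix is already well conditioned at $d=\Omega(n)$.

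Here we show that this target cannot be reached, and we locate the obstruction at $d\approx n^{3/2}$. We consider two initialization scales. At the *unit scale*, used by Dana et al., inputs and weights have norm of order one. At the *mean-field scale*, each neuron has an initial output of order one. Our negative result holds at both scales, and at the mean-field scale we prove a matching positive result. The proofs compare the flow with one in which the data points do not interact, and use only the singular values of the data to control the difference.

### 1.1 Summary of contributions

- In Theorem 3.1, we prove exponential convergence at width $O(\log n)$ whenever $d\gg n^{3/2}\log^{5/2}n$, at the mean-field scale and at every larger scale. Each label may depend arbitrarily on its input. The previous guarantee at this width requires $d=\Omega(n^2)$.
- In Theorem 3.2, we construct whitened distributions on which gradient flow fails to interpolate throughout the range $n^{1+\gamma}\le d\le n^{3/2-\gamma}$. At the unit scale this answers the question of Dana et al. in the negative. At the mean-field scale it shows that the exponent in Theorem 3.1 is optimal.
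- In Theorem 3.3, we show that at the mean-field scale the loss falls to $O(n/d)$ as soon as $d=\Omega(n)$. Small loss and zero loss therefore require different powers of $n$.

### 1.2 Related work

Kernel-regime analyses of ReLU networks with the square loss (Du et al., 2019; Oymak and Soltanolkotabi, 2020; Razborov, 2022) require width at least of order $n$, however large $d$ is. We borrow from Du et al. the device of counting activation changes through small initial preactivations. Chen et al. (2022) prove convergence for linearly independent inputs with fixed output weights, whose size must grow with $n$.

Narrow ReLU networks, and those trained from small initialization, have mostly been analyzed on orthogonal or nearly orthogonal inputs (Boursier et al., 2022; Kou et al., 2023; Lai et al., 2026). The work closest to ours is that of Dana et al. (2025). We use their observation that the loss decays exponentially while every point activates enough neurons. Our unit-scale analysis perturbs explicit dynamics on orthogonal inputs of the kind studied there and by Boursier et al. (2022). Boursier and Flammarion (2024) show that early alignment can prevent interpolation on strongly correlated inputs. In our construction the Gram matrix converges to the identity.

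For leaky ReLU no point can be deactivated, and linear separability gives convergence for the hinge loss (Brutzkus et al., 2018). Karhadkar et al. (2024) weaken the dimension requirement for benign overfitting in such networks to $d=\Omega(n)$. They bound the interactions between points in $\ell^2$ through singular values, and we use this technique too. For ReLU it yields Theorem 3.3, whereas exact interpolation needs control of every individual point.

## 2 Preliminaries

We write $\ell=\log n$, $\sigma(z)=z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The symbols $c,C,c_1,C_1$ denote positive absolute constants, of which $c$ and $C$ may differ between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Data model

For unit vectors $x_1,\dots,x_n\in\mathbb R^d$, write the Gram matrix as $I+E$. Thus $E_{ik}=\langle x_i,x_k\rangle$ for $i\ne k$, and $E_{ii}=0$.

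**Definition 2.1.** Let $K\ge1$. An i.i.d. sample $(x_i,y_i)_{i\le n}$ is *$K$-whitened* if:

1. $\|x_i\|=1$ and $|y_i|\le1$ almost surely;
2. $\mathbb E[x_ix_i^\top]=I_d/d$;
3. $(\mathbb E\|E\|^4)^{1/4}\le K\sqrt{n/d}$.

The third condition says that the Gram matrix concentrates at the usual rate. For $d\ge n$ it holds with $K=O(1)$ whenever $\sqrt d\,x_i$ is isotropic with bounded sub-Gaussian norm (Vershynin, 2012, Theorem 5.58). This covers the uniform distributions on the sphere and on the hypercube.

### 2.2 Architecture and learning algorithm

The network, residuals and loss are
$$h(x)=\frac1p\sum_{j=1}^pa_j\sigma(\langle w_j,x\rangle),\qquad r_i=y_i-h(x_i),\qquad L=\frac{\|r\|^2}{2n}.$$

**Definition 2.2.** A *gradient flow* is a locally absolutely continuous path on $[0,\infty)$ satisfying, almost everywhere,
$$\dot w_j=\frac{a_j}{n}\sum_is_{ji}r_ix_i,\qquad \dot a_j=\frac1n\sum_ir_i\,\sigma(\langle w_j,x_i\rangle).$$
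Here $s_{ji}(t)\in[0,1]$ is measurable, equals $1$ when $\langle w_j,x_i\rangle>0$, and equals $0$ when $\langle w_j,x_i\rangle<0$.

Our results hold for all such paths simultaneously, so they do not depend on a convention for $\sigma'(0)$.

**Assumption 1** (initialization at scale $\alpha$). We take $a_j(0)=\alpha b_j$, with $b_j$ uniform on $\{\pm1\}$, and $w_j(0)\sim\mathcal N(0,\frac{\alpha^2}{4d}I_d)$. These variables are independent of each other and of the data.

The unit scale is $\alpha=1$. The factor $1/4$ ensures that $|a_j(0)|>\|w_j(0)\|$ with high probability, as Dana et al. require. The mean-field scale is
$$\alpha_0=(4d)^{1/4},$$
at which $a_j\langle w_j,x_i\rangle$ is initially standard normal. Up to a change of time, it is equivalent to using inputs of norm $\sqrt d$ and weights of norm of order one.

### 2.3 Cross-talk

Fix $\mu>0$, put $v_j=a_j/\mu$ and $z_{ji}=\mu\langle w_j,x_i\rangle$, and measure time in units of $n/\mu^2$. With $z_j=(z_{ji})_{i\le n}$, the residual is $r=y-\frac1p\sum_jv_j\sigma(z_j)$ and the flow becomes
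$$\dot z_j=q_j+\xi_j,\qquad q_{ji}=v_js_{ji}r_i,\qquad \xi_j=Eq_j,\qquad \dot v_j=\mu^{-4}\langle r,\sigma(z_j)\rangle. \tag{1}$$
The term $q_{ji}$ is the effect of point $i$ on its own preactivation. We call $\xi_{ji}$ the *cross-talk*. We write $z^0=z(0)$, and use the rescaled time in all proofs.

## 3 Main results

Our first result gives convergence in subquadratic dimension.

**Theorem 3.1.** *Let the sample be $K$-whitened, let $C\log n\le p\le n$, and initialize at any scale $\alpha\ge\alpha_0$. With probability at least*
$$1-\frac Cn-\frac{CK^4n^3\log^5n}{d^2},$$
*every gradient flow satisfies $L(t)\le L(0)\exp(-\alpha^2t/(40n))$ for all $t\ge0$.*

The proof is in Appendix B. The next theorem, proved in Appendix D, shows that the term of order $n^3/d^2$ reflects a real obstruction.

**Theorem 3.2.** *Fix $\gamma\in(0,1/4)$. Let $n\to\infty$ with $n^{1+\gamma}\le d\le n^{3/2-\gamma}$ and $C\log n\le p\le\log^2n$. There is a distribution with $\mathbb E[x]=0$ and $y\in\{\pm1\}$ whose samples of size $n$ are $(\log^5n)$-whitened and have the following properties with probability $1-o(1)$.*

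1. *We have $\|E\|=o(1)$. In particular, a network with two neurons interpolates the data.*
2. *From initialization at scale $\alpha=1$, or at scale $\alpha=\alpha_0$, every gradient flow has a training point with $y_ih(x_i)\le0$ at all sufficiently large times. Hence $L(t)\ge1/(2n)$ for all $t$.*

The distributional hypotheses of Dana et al. are that inputs and labels have compact support away from zero, and that the inputs are centered with covariance proportional to $I_d/d$. Our distribution satisfies these, and at $\alpha=1$ our initialization satisfies theirs. Their condition $d=\Omega(n^2)$ therefore cannot be replaced by $d=\Omega(n^{\beta})$ for any $\beta<3/2$. At the mean-field scale, the two theorems determine the exponent.

**Corollary 3.2.1.** *Let $\alpha=\alpha_0$, $p=\lceil C\log n\rceil$ and $d=\lceil n^\beta\rceil$. If $\beta>3/2$, gradient flow converges to zero loss with probability $1-o(1)$ for every distribution with $(\log^5n)$-whitened samples. If $1<\beta<3/2$, there is such a distribution for which it does so with probability $o(1)$.*

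Below this threshold the remaining loss is still small. The following result, proved in Appendix C, needs no randomness in the data.

**Theorem 3.3.** *Fix unit vectors $x_i$ and labels $|y_i|\le1$ with $\epsilon:=\max(\|E\|,\sqrt{n/d})\le c$. Let $\alpha=\alpha_0$ and $C\log n\le p\le n$. With probability at least $1-C/n$, every gradient flow satisfies $L(t)\le C\epsilon^2$ for all $t\ge40n\alpha^{-2}\log(1/\epsilon)$.*

## 4 Cross-talk and interpolation: insight from orthogonal inputs

We outline the proof of Theorem 3.1, ignoring logarithms. Let $\epsilon=\|E\|\approx\sqrt{n/d}$. Convergence follows if the total cross-talk at every point stays below a small constant. Cauchy–Schwarz gives $|\xi_{ji}|\le\epsilon\|q_j\|\lesssim\epsilon\sqrt n$, which is the source of the requirement $d=\Omega(n^2)$.

**1. Decouple the points.** If $E=0$ and the output weights are frozen, each point follows its own scalar equation. Let $\bar q_j$ be the velocities of this decoupled system, started from the true initial preactivations.

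**2. Bound the decoupled cross-talk.** The vector $E\bar q_j$ concentrates around its mean over the initialization. This mean has norm at most of order $\epsilon\sqrt n$, but for i.i.d. data it is spread out. Its largest entry is at most of order $\epsilon^2\sqrt n$.

**3. Compare the two systems.** At a fixed point the systems differ by $O(\epsilon)$, except on neurons whose initial preactivation is so small that cross-talk can change its sign. Such neurons can differ by a constant.

**4. Locate the exceptional neurons.** About a fraction $\epsilon$ of the pairs $(j,i)$ are exceptional. The trajectory selects them, but they lie mostly in a window around zero that is determined by the random initialization. They therefore cannot align with a row of $E$. This gives $|(E(q_j-\bar q_j))_i|\lesssim\epsilon^2\sqrt n=n^{3/2}/d$.

### 4.1 From convergence to failure

Whitening allows $\mathbb E[yx]$ to have norm of order $d^{-1/2}$. It also allows a few sample points to have a component of order $\sqrt{n/d}$ against this direction. The other points then exert cross-talk of order $n\cdot d^{-1/2}\cdot\sqrt{n/d}=n^{3/2}/d$ on these outliers. When this is large, the outliers are deactivated on every neuron of the correct sign. Most of the proof of Theorem 3.2 goes into showing that they are never reactivated.

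## 5 Conclusion

Linear input dimension does not guarantee that gradient flow interpolates whitened data with a ReLU network of logarithmic width. At the mean-field scale, the largest sample size for which it always does so is $n=d^{2/3+o(1)}$, while the loss is small up to $n$ of order $d$.

Two questions remain open. At the unit scale we prove only the negative result, which leaves the exponent between $3/2$ and $2$. Also, in our construction $\sqrt d\,x$ has one heavy-tailed coordinate. For specific light-tailed distributions, such as the uniform distribution on the sphere, Theorem 3.1 applies but we do not know whether it is sharp.

## References

- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv preprint, 2024.
- E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
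- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.
- Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.
- L. Dana, L. Pillaud-Vivien and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025. arXiv:2502.16977.
- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv preprint, 2024.
- Y. Kou, Z. Chen and Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935, 2023.
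- K.-W. Lai, G. Wang, M. Tao and V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.
- S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.
- A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A Preliminaries on Gaussian vectors and the flow

We use the following case of Chen et al. (2015, Theorem 1). Let $Z_1,\dots,Z_n$ be centered, jointly Gaussian vectors whose joint covariance is at most twice its block-diagonal part. Then, for nonnegative measurable $f_k$,
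$$\mathbb E\prod_kf_k(Z_k)\le\prod_k\big(\mathbb Ef_k(Z_k)^2\big)^{1/2}.$$
When $\|E\|\le1$, this applies to $Z_k=(z^0_{jk})_{j\le p}$, conditionally on the data and the signs $b$.

**Lemma A.1.** *In this setting, write $f_k=f_k(Z_k)$.*

1. *If $|f_k|\le M_k$, then $\sum_k(f_k-\mathbb Ef_k)$ has sub-Gaussian norm at most $C(\sum_kM_k^2)^{1/2}$.*
2. *If $0\le f_k\le M$, then $\sum_kf_k\le4\sum_k\mathbb Ef_k+4M\ell$ with probability at least $1-n^{-4}$.*

*Proof.* For the first claim, apply the inequality to $e^{\lambda(f_k-\mathbb Ef_k)}$ and use Hoeffding's lemma. For the second, apply it to $e^{f_k/M}$, use $e^{2u}\le1+8u$ on $[0,1]$, and conclude by Markov's inequality. ∎

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence (1) gives $\dot r_i=-\kappa_ir_i+g_i$, where
$$\kappa_i=\frac1p\sum_jv_j^2\mathbf 1[z_{ji}>0],\qquad g_i=-\frac1p\sum_j\Big(v_j\mathbf 1[z_{ji}>0]\,\xi_{ji}+\dot v_j\sigma(z_{ji})\Big). \tag{2}$$

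**Lemma A.2.** *The following hold, with all integrals taken over $[t_1,t]$.*

1. *We have $|r_i(t)-r_i(t_1)e^{-\int\kappa_i}|\le\int|g_i|$ and $|r_i(t)|+\int\kappa_i|r_i|\le|r_i(t_1)|+\int|g_i|$. The second inequality also holds with $|r_i|$ replaced by $(r_i)_+$ or $(r_i)_-$.*
2. *The loss is nonincreasing. If $\|E\|\le1/2$, then $\frac d{dt}\|r\|^2\le-\sum_i\kappa_ir_i^2$.*
3. *Suppose $\dot z=q+\zeta$, where $q\le0$, and $q=0$ whenever $z<0$. Then $\int|q|\le\sigma(z(t_1))+\int|\zeta|$.*

*Proof.* The first claim follows by integrating $\dot r_i=-\kappa_ir_i+g_i$. The second follows from
$$\tfrac12\tfrac d{dt}\|r\|^2=-\frac1p\sum_j\Big(q_j^\top(I+E)q_j+\mu^{-4}\langle r,\sigma(z_j)\rangle^2\Big).$$
For the third, let $t'$ be the last time in the interval with $z\ge0$. If there is none, then $q=0$. Otherwise $\int|q|=z(t_1)-z(t')+\int_{t_1}^{t'}\zeta$. ∎

## Appendix B Convergence in subquadratic dimension

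In this appendix and the next, $\mu=\alpha=\alpha_0$. Then $v_j(0)=b_j$, $z_j^0\sim\mathcal N(0,I+E)$ and $\mu^{-4}=1/(4d)$. We may assume that $n$ is large. We condition on $b$ and assume that each sign occurs at least $0.49p$ times, which fails with probability at most $1/n$.

Call point $i$ *well initialized* if:

- initially $|h(x_i)|\le1/2$;
- $\frac1p\sum_j|z^0_{ji}|\le1$;
- for each sign, at least $p/10$ neurons have $b_j$ of that sign and $z_{ji}^0\ge1/2$.

By sub-Gaussian concentration this fails with probability at most $Ce^{-cp}$. When $\|E\|\le1$, we therefore have with probability at least $1-C/n$ that
$$\text{all points are well initialized, and }\|z_j^0\|\le2\sqrt n\text{ for all }j. \tag{3}$$

### B.1 Dynamics at a single point

For a well initialized point $i$, define
$$\chi_{ji}(u)=\mathbf 1[z^0_{ji}>0,\ z^0_{ji}+b_ju>0],\qquad \Phi_i(u)=y_i-\frac1p\sum_{j:\,z^0_{ji}>0}b_j\sigma(z^0_{ji}+b_ju).$$
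The slope of $\Phi_i$ is $-\frac1p\sum_j\chi_{ji}$, which lies in $[-1,-1/10]$. The *decoupled system* is
$$\dot{\bar u}_i=\Phi_i(\bar u_i),\qquad \bar u_i(0)=0,\qquad \bar q_{ji}=b_j\chi_{ji}(\bar u_i)\,\dot{\bar u}_i.$$
Set $\bar q_{ji}=0$ if $i$ is not well initialized. In all cases $|\bar q_{ji}(t)|\le2e^{-t/10}$, and $\bar q_{ji}$ depends only on $y_i$, $b$ and $Z_i$.

Given a horizon $T$, put
$$\Xi_{ji}=\int_0^T|\xi_{ji}|,\qquad \Theta=\max_j\int_0^T|\dot v_j|,\qquad e_i=\Theta+\frac1p\sum_j\Xi_{ji}.$$

**Lemma B.1.** *There are constants $c_1\le1/400$ and $C_1$ with the following property. Let $i$ be well initialized with $e_i\le c_1$, and let $\varsigma\in\{\pm1\}$ satisfy $\varsigma r_i(0)\ge0$. Put*
$$\eta_{ji}=\Xi_{ji}+C_1e_i,\qquad F_i=\{j:|z^0_{ji}|\le\eta_{ji}\}.$$
*Then the following hold on $[0,T]$.*

1. *We have $\kappa_i\ge1/40$, $|r_i|\le3$, $\int|r_i|\le C$, $\int|g_i|\le Ce_i$ and $\int(\varsigma r_i)_-\le Ce_i$. If $b_j=\varsigma$, then $z_{ji}\ge z^0_{ji}-\eta_{ji}$.*
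2. *For every $j$,*
$$\int_0^T|q_{ji}-\bar q_{ji}|\le C\big(\Xi_{ji}+\mathbf 1[j\in F_i]\big)+C(1+T)\big(e_i+|F_i|/p\big).$$

*Proof.* Drop the index $i$. Negating $y$, $v$ and $b$ leaves $z$, $q$ and $\bar q$ unchanged, so we may take $\varsigma=1$.

*1.* By Markov's inequality, at least $p/20$ neurons have $b_j=1$, $z_j^0\ge1/2$ and $\Xi_j\le20e$. Let $T'\le T$ be the largest time up to which all of them satisfy $z_j\ge1/4$. On $[0,T']$ we have $\kappa\ge1/40$.

Let $R=\int_0^{T'}|r|$. Since $|z_j|\le|z_j^0|+2R+\Xi_j$, equation (2) and Lemma A.2 give
$$\int_0^{T'}|g|\le2e+\Theta(1+2R+e),\qquad R\le40\Big(2+\int_0^{T'}|g|\Big).$$
Thus $R\le101$ and $\int|g|\le Ce$. Lemma A.2 now gives $|r|\le3$ and $\sup r_-+\int r_-\le Ce$. For a suitable $C_1$ it follows that
$$\int|q_j-b_js_jr_+|\le C_1e,\qquad \dot z_j=b_js_jr_++\zeta_j\quad\text{with}\quad\int|\zeta_j|\le\eta_j. \tag{4}$$
Hence $z_j\ge z_j^0-\eta_j$ when $b_j=1$. For small $c_1$ the selected neurons stay above $1/3$, so $T'=T$.

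*2.* Let $u(t)=\int_0^tr_+$. We claim that $\int|s_j-\chi_j(u)|\,r_+\le4\eta_j$ for $j\notin F$. There are three cases, each using (4).

- If $z_j^0<-\eta_j$, then $z_j$ never reaches zero, so $s_j=\chi_j=0$.
- If $z^0_j>\eta_j$ and $b_j=1$, then $z_j$ stays positive, so $s_j=\chi_j=1$.
- If $z^0_j>\eta_j$ and $b_j=-1$, then $s_j=\chi_j=1$ until $u=z_j^0-\eta_j$. At that time $z_j\le2\eta_j$. Afterwards $\int s_jr_+\le3\eta_j$ by Lemma A.2(3), and $\int\chi_j(u)\dot u\le\eta_j$.

For $j\in F$ we use $\int|r|\le C$ instead. Thus for all $j$,
$$\int|q_j-b_j\chi_j(u)\dot u|\le C\eta_j+C\,\mathbf 1[j\in F]. \tag{5}$$
The same bound, with a larger constant, holds for the distance from $z_j(t)$ to $z^0_j+b_j\int_0^{u(t)}\chi_j$. The positive part of the latter is $\mathbf 1[z_j^0>0]\,\sigma(z_j^0+b_ju)$. Averaging over $j$ gives $|r-\Phi(u)|\le Cf$, where $f=e+|F|/p$. Since $r_-\le Ce$, we also have $|\dot u-\Phi(u)|\le Cf$.

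The bounds on the slope of $\Phi$ now give $|u-\bar u|\le Cf$ and $|\dot u-\dot{\bar u}|\le Cf$. The function $\bar u$ is nondecreasing, and $\chi_j$ has at most one jump on $[0,\infty)$. Therefore
$$\int|\chi_j(u)\dot u-\chi_j(\bar u)\dot{\bar u}|\le CTf+\int|\chi_j(u)-\chi_j(\bar u)|\,\dot{\bar u}\le C(1+T)f.$$
Together with (5), this proves the second part. ∎

### B.2 Convergence for a fixed dataset

Neurons of the same sign are exchangeable. The mean of $\bar q_{jk}(t)$ over $z^0$ can therefore be written $\phi_t^{b_j}(y_k)$. The two functions $\phi_t^\pm$ do not depend on the data, and $|\phi_t^\pm|\le2e^{-t/10}$. Define
$$\Lambda_i=\sum_\pm\int_0^\infty\Big|\sum_kE_{ik}\phi_t^\pm(y_k)\Big|\,dt,\qquad \epsilon=n^{-1/4}\ell^{-5/4}.$$

**Lemma B.2.** *Fix data with $\|E\|\le\epsilon$, $n/d\le\epsilon^2$ and $\max_i\Lambda_i\le c_1/2$. With probability at least $1-C/n$, every flow satisfies $\|r(t)\|^2\le\|r(0)\|^2e^{-t/40}$ for all $t$.*

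*Proof.* Every row of $E$ has norm at most $\epsilon$, and Minkowski's inequality gives $\|\Lambda\|\le40\epsilon\sqrt n$. For a constant $A\ge1$ to be chosen, put
$$\theta=A\epsilon\ell,\qquad\theta_k=\theta+2(1+C_1)\Lambda_k.$$
Then $\sum_k\theta_k^2\le C\theta^2n$.

*Step 1: events at initialization.* With probability at least $1-C/n$, both (3) and the following hold for all $j$ and $i$:
$$\int_0^\infty|(E\bar q_j)_i|\le\Lambda_i+C\epsilon\sqrt\ell, \tag{6}$$
$$\#\{k:|z^0_{jk}|\le\theta_k\}\le C\theta n,\qquad \sum_k|E_{ik}|\,\mathbf 1[|z^0_{jk}|\le\theta_k]\le C\epsilon\theta\sqrt n+C\epsilon\ell, \tag{7}$$
$$\sum_{k:\,|E_{ik}|\le\epsilon^{3/2}}E_{ik}^2\,\frac{\mathbf 1[|z^0_{jk}|>\theta]}{(z^0_{jk})^2}\le\frac{C\epsilon}{\ell}. \tag{8}$$
For (6), Lemma A.1(1) bounds the sub-Gaussian norm of the centered variable $(E\bar q_j(t))_i$ by $C\epsilon e^{-t/10}$, and we integrate this bound in $t$. The others follow from Lemma A.1(2). In (7) we use $\mathbb P(|z^0_{jk}|\le\theta_k)\le\theta_k$. In (8) the sum has mean at most $C\epsilon^2/\theta$, and each term is at most $\epsilon^3/\theta^2$.

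*Step 2: bounds in $\ell^2$.* Let $T$ be any horizon with $\max_ie_i\le c_1$. We will show that in fact $\max_ie_i\le3c_1/4$. By continuity, the bound then holds for every $T$.

Lemmas B.1 and A.2 give the asserted decay on $[0,T]$, so $\|r(t)\|\le2\sqrt ne^{-t/80}$. From (1) we obtain $\|z_j\|\le C\sqrt n$ and
$$\Theta\le Cn/d\le C\epsilon^2,\qquad \|\Xi_j\|\le C\epsilon\sqrt n,\qquad\|e\|\le C\epsilon\sqrt n. \tag{9}$$
Times after $200\ell$ contribute at most $1/n$ to any $\Xi_{ji}$. It therefore suffices to prove $\Xi_{ji}\le c_1/2+o(1)$ for $T\le200\ell$.

*Step 3: counting exceptional pairs.* Define
$$D_{jk}=\int_0^T|q_{jk}-\bar q_{jk}|,\qquad \Delta_{ji}=\int_0^T|(E(q_j-\bar q_j))_i|,\qquad N=\max_j\#\{k:j\in F_k\}.$$
Also put $\Delta'_j=\Delta_j+\frac{C_1}p\sum_l\Delta_l$. Lemma B.1(2) and (9) give $\sum_kD_{jk}\le C\ell(\epsilon n+N)$. Since $|q_{jk}-\bar q_{jk}|\le8$, the Minkowski and Cauchy–Schwarz inequalities yield
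$$\|\Delta_j\|\le\epsilon\int_0^T\|q_j-\bar q_j\|\le\epsilon\Big(8T\sum_kD_{jk}\Big)^{1/2}\le C\epsilon\ell\sqrt{\epsilon n+N}.$$
The final bound also holds for $\Delta_j'$.

By (6) and (9), $\eta_{jk}\le\theta_k/2+\Delta'_{jk}$ for large $n$. Consequently
$$j\in F_k\quad\Longrightarrow\quad|z^0_{jk}|\le\theta_k\quad\text{or}\quad\theta<|z^0_{jk}|\le2\Delta'_{jk}. \tag{10}$$
Using (7),
$$N\le C\theta n+\frac{4\max_j\|\Delta'_j\|^2}{\theta^2}\le C\theta n+\frac C{A^2}(\epsilon n+N).$$
No constant so far depends on $A$. Fix $A$ so that $C/A^2\le1/2$. Then $N\le C\epsilon\ell n$ and $\|\Delta_j'\|\le C(\epsilon\ell)^{3/2}\sqrt n$.

*Step 4: the bound at each point.* Let $S_{ji}=\sum_k|E_{ik}|\,\mathbf 1[j\in F_k]$. We split this sum into three parts.

- Entries with $|E_{ik}|>\epsilon^{3/2}$ contribute at most $\epsilon^{-3/2}\sum_kE_{ik}^2\le\sqrt\epsilon$.
- Entries in the first case of (10) are bounded by (7).
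- The remaining entries satisfy $1\le2\Delta'_{jk}/|z^0_{jk}|$. By Cauchy–Schwarz and (8), they contribute at most $C\|\Delta'_j\|\sqrt{\epsilon/\ell}$.

Thus $S_{ji}\le C\epsilon^2\ell\sqrt n+C\sqrt\epsilon$. Applying Lemma B.1(2) and (9) once more,
$$\Delta_{ji}\le\sum_k|E_{ik}|D_{jk}\le C\ell\Big(\epsilon^2\sqrt n+\max_lS_{li}\Big)\le C\ell^{-1/2}.$$
With (6), this gives $\Xi_{ji}\le\Lambda_i+o(1)\le c_1/2+o(1)$. ∎

### B.3 Proof of Theorem 3.1

Divide all parameters by $\alpha/\alpha_0$ and all labels by $(\alpha/\alpha_0)^2$. This maps gradient flows to gradient flows after rescaling time by $(\alpha/\alpha_0)^2$, and it preserves Definition 2.1. We may therefore take $\alpha=\alpha_0$. We may also assume $n/d\le\epsilon^2$, since otherwise the probability bound is vacuous.

It remains to check the other two hypotheses of Lemma B.2. Markov's inequality gives
$$\mathbb P(\|E\|>\epsilon)\le K^4n^3\ell^5/d^2.$$

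Fix a function $\phi$ with $|\phi|\le1$, and let $m=\mathbb E[\phi(y)x]$. Whitening gives $\|m\|^2=\mathbb E[\phi(y)\langle x,m\rangle]\le\|m\|/\sqrt d$. Write
$$\sum_kE_{ik}\phi(y_k)=(n-1)\langle x_i,m\rangle+U_i.$$
The first term has $L^2$ norm at most $n/d$. Given $x_i$, the variable $U_i$ is a sum of independent centered terms with variance at most $1/d$. Since $\sum_kE_{ik}^4\le\|E\|^4$,
$$\mathbb EU_i^4\le3n^2/d^2+16\,\mathbb E\|E\|^4\le19K^4n^2/d^2.$$

Apply this to $\frac12e^{t/10}\phi^\pm_t$ and integrate in $t$. It follows that $\Lambda_i$ is at most a sum of two variables, one with $L^2$ norm at most $Cn/d$ and one with $L^4$ norm at most $CK\sqrt{n/d}$. Hence $\mathbb P(\Lambda_i>c_1/2)\le CK^4n^2/d^2$. A union bound over $i$ and Lemma B.2 complete the proof. ∎

## Appendix C Small loss in linear dimension

*Proof of Theorem 3.3.* Work on the event (3). Let $T_1=40\log(1/\epsilon)$, and let $T\le T_1$ be the largest horizon with $\int_0^T\|r\|\le100\sqrt n$ and $\Theta\le1$.

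On $[0,T]$, equations (1) and (2) give in turn
$$\|z_j\|\le C\sqrt n,\qquad\Theta\le C\epsilon^2,\qquad\int\|\xi_j\|\le C\epsilon\sqrt n,\qquad\int\|g\|\le C\epsilon\sqrt n.$$
Thus $\|e\|\le C\epsilon\sqrt n$, and at most $C\epsilon^2n$ points have $e_i>c_1$. All other points have $\kappa_i\ge1/40$ by Lemma B.1. Since $|r_i(0)|\le2$, Lemma A.2(1) gives
$$\|r(t)\|\le2\sqrt n\,e^{-t/40}+C\epsilon\sqrt n\qquad(t\le T).$$
For small $\epsilon$, it follows that $\int_0^T\|r\|\le(80+C\epsilon T_1)\sqrt n<100\sqrt n$ and $\Theta<1$. Hence $T=T_1$ and $L(T_1)\le C\epsilon^2$. The loss is nonincreasing afterwards. ∎

## Appendix D Failure of interpolation

Throughout this appendix $n$ is large and $\iota=n^{-\gamma/3}$.

### D.1 The distribution

Fix a unit vector $\nu$. Split $\nu^\perp$ into $\lceil n\ell^6\rceil$ orthogonal *blocks* whose dimensions differ by at most one. Choose a block with probability proportional to its dimension, and let $\tilde x$ be uniform on its unit sphere. Independently, let $y$ be a uniform sign, and let
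$$\tau=\begin{cases}\beta&\text{with probability }1-\ell/n\quad(\text{an ordinary point}),\\-\omega&\text{with probability }\ell/n\quad(\text{an outlier}).\end{cases}$$
Here $\beta=(\ell^5d/n^3)^{1/2}$, and $\omega>0$ is determined by $\mathbb E\tau^2=1/d$. Since $\beta^2d\to0$,
$$\omega^2=(1-o(1))\frac n{\ell d},\qquad \Gamma:=n\beta\omega=(1-o(1))\ell^2.$$
The input is
$$x=\sqrt{1-\tau^2}\,\tilde x+y\tau\nu.$$
Then $\|x\|=1$, $\mathbb E[x]=0$ and $\mathbb E[xx^\top]=I_d/d$.

By Chernoff bounds and concentration on the sphere, the following hold with probability at least $1-n^{-9}$:

- there are at most $20\ell$ outliers;
- each block contains at most $\ell$ sample points;
- distinct points in a block satisfy $|\langle\tilde x_i,\tilde x_k\rangle|\le C\ell^{7/2}\sqrt{n/d}$.

On this event, the part of $E$ coming from the blocks has absolute row sums at most $C\ell^{9/2}\sqrt{n/d}$. The part coming from $\nu$ has norm at most $\sum_i\tau_i^2\le Cn/d$. Off this event, $\|E\|\le n$. The sample is therefore $\ell^5$-whitened, and $\|E\|=o(1)$ with high probability. The inputs are then linearly independent, so some $w$ has $\langle w,x_i\rangle=y_i$ for all $i$, and two neurons with weights $\pm w$ interpolate. This proves part 1 of Theorem 3.2.

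We work on this event and assume there is an outlier, which holds with probability at least $1-1/n$. We record three consequences.

- If $i$ is ordinary, then $\sum_k|E_{ik}|\le\iota$.
- If $i$ is ordinary and alone in its block, then $|\xi_{ji}|\le\psi_j:=\beta\sum_k|\tau_k||q_{jk}|$. Moreover, $\beta\sum_k|\tau_k|\le2\ell^5d/n^2$.
- If $i$ is an outlier, then $E_{ik}=-\frac\Gamma ny_iy_k\mathbf 1[k\text{ ordinary}]+E'_{ik}$, where $\sum_k|E'_{ik}|\le\iota$.

Define
$$I_{jk}(t)=\int_0^t|q_{jk}|,\qquad Q_j(t)=\frac{b_j}n\sum_{k\text{ ordinary}}y_k\int_0^tq_{jk}.$$
For an outlier $i$ and a neuron with $b_j=y_i$, we obtain
$$z_{ji}(t)\le z^0_{ji}+I_{ji}(t)+\iota\max_kI_{jk}(t)-\Gamma Q_j(t). \tag{11}$$
The term $I_{ji}$ does not increase while $z_{ji}<0$. We will show that all these preactivations become negative and remain so. This gives $y_ih(x_i)\le0$, because the output weights keep their signs. Indeed, $a_j^2-\|w_j\|^2$ is conserved, and with probability $1-o(1)$ it is positive for all $j$.

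### D.2 The mean-field scale

Let $\mu=\alpha=\alpha_0$ and $t_0=1/\ell$. With probability $1-o(1)$, the event (3) holds and $\max|z^0_{jk}|\le C\sqrt\ell$. By Lemma A.1(1), we may also assume that each neuron $j$ has at least $n/10$ ordinary points with $y_k=b_j$ and $z^0_{jk}\ge1/2$.

Consider any horizon $T$ on which $\max I_{jk}\le\ell^3$ and $\Theta\le\iota$. We show that both inequalities are strict, so that they hold for all $T$.

*Ordinary points.* These have $\Xi_{jk}\le\iota\ell^3$ and $y_kr_k(0)\ge1/2$. Lemma B.1(1) gives $|q_{jk}|\le6$, $I_{jk}\le C$ and $\int(y_kr_k)_-\le C\iota\ell^3$. It also shows that the $n/10$ points above stay active on neuron $j$. Since $\kappa_k\le4$, Lemma A.2(1) gives $y_kr_k\ge1/4$ up to time $t_0$. Therefore
$$Q_j(t)\ge t_0/100\qquad(t_0\le t\le T).$$

*Outliers.* Up to time $t_0$, each neuron receives total cross-talk at most $6\Gamma t_0+1\le7\ell$ at an outlier $i$. Hence $|r_i(t)|\le C(\ell+\int_0^t|r_i|)$, and Grönwall's inequality gives $I_{ji}\le C$ up to time $t_0$.

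If $b_j=y_i$, then (11) gives $z_{ji}(t_0)\le C\sqrt\ell-\ell/200<0$. The same bound persists on $[t_0,T]$, since $I_{ji}$ stays constant. On this interval we therefore have $y_ir_i\ge1$. The remaining neurons then have $q_{ji}\le0$, and Lemma A.2(3) gives $I_{ji}\le C\Gamma$.

Thus all $I_{jk}$ and $|z_{jk}|$ are at most $C\ell^2$. It follows that
$$\Theta\le\frac1{2d}\max_j\sum_kI_{jk}(T)\sup_{[0,T]}|z_{jk}|\le\frac{C\ell^4n}d<\iota.$$
Both inequalities are strict, which proves part 2 of Theorem 3.2 for $\alpha=\alpha_0$. ∎

### D.3 The unit scale

Let $\alpha=1$, $\mu=(n/4)^{1/4}$ and $\rho_0=1/\mu$. Then
$$\dot v_j=\tfrac4n\langle r,\sigma(z_j)\rangle,\qquad |v_j(0)|=\rho_0,\qquad z^0_{jk}\sim\mathcal N\big(0,\mu^2/(4d)\big).$$
Fix a small absolute constant $\delta$, and then a much smaller constant $\delta_0$. We write $C_\delta$ for constants that depend on $\delta$ but not on $\delta_0$.

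Call a point $k$ *regular* if it is ordinary, alone in its block, and has $|z^0_{jk}|>\theta:=\ell^9d/n^2$ for all $j$. Call a pair $(j,k)$ *matched* if $b_j=y_k$ and $z^0_{jk}>0$. A given point fails to be regular with probability at most
$$\ell/n+2\ell^{-6}+Cp\,\theta\sqrt d/\mu\le3\ell^{-6},$$
because $\theta\sqrt d/\mu\le C\ell^9n^{-3\gamma/2}$. By Markov's inequality, Chernoff bounds and Lemma A.1(1), the following hold with probability $1-o(1)$ when the constant in $p\ge C\ell$ is large enough:

- at most $n\ell^{-5}$ points are not regular;
- each point has $(1\pm\delta_0)p/4$ matched neurons;
- each neuron has $(1\pm C\ell^{-5})n/4$ matched regular points;
- $\max|z^0_{jk}|\le\iota\rho_0$.

Note also that $\theta\le\iota\rho_0$.

**Stage 1: fitting the regular points.** Let $m(t)$ and $M(t)$ be the minimum and maximum of $y_kr_k$ over regular points. Put
$$u=\int_0^tm,\qquad\rho=\rho_0e^u,\qquad D=M-m+\ell^{-2},\qquad W=\ell^{-1}+\int_0^tD.$$
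Let $t_1$ be the first time at which
$$m=\delta,\qquad\text{or}\quad\rho=5,\qquad\text{or}\quad\max_j|v_j|=2\rho,\qquad\text{or}\quad\max_{j,k}I_{jk}=\ell^3\rho.$$
We show that only the first alternative can occur. On $[0,t_1]$ we have $\dot\rho\ge\delta\rho$. Hence $t_1\le\ell/\delta$, $\int_0^t\rho\le\rho(t)/\delta$ and $\int_0^{t_1}\rho^2\le C_\delta$.

*Crude bounds.* Let $V_k=\int_0^t\rho|r_k|$, so that $I_{jk}\le2V_k$. For an ordinary point, $|z_{jk}|\le2V_k+\rho$, and so $\dot V_k\le C\rho+4\rho^2V_k$. Grönwall's inequality gives
$$I_{jk}+|z_{jk}|\le C_\delta\rho,\qquad|r_k|\le C_\delta\qquad(k\text{ ordinary}). \tag{12}$$
An outlier therefore receives total cross-talk at most $C_\delta\Gamma\rho$. The same argument then gives
$$I_{ji}+|z_{ji}|\le C_\delta\Gamma\rho,\qquad|r_i|\le1+C_\delta\Gamma\rho^2\qquad(i\text{ an outlier}). \tag{13}$$
This excludes the fourth alternative.

*Regular points.* The total cross-talk at a regular point is at most $\int\psi_j\le\theta/2$, and $y_kr_k>0$. Consequently, initially inactive pairs stay inactive and matched pairs stay active. The remaining pairs have $q_{jk}\le0$, so $\sigma(z_{jk})\le2\iota\rho_0$.

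Let $\bar z_j$ be the average of $z_{jk}$ over the regular points matched to $j$. Using (12) and (13) for the points that are not regular, we obtain for matched regular pairs
$$z_{jk}(t)=\int_0^tm|v_j|+O\Big(\iota\rho_0+\int_0^tD\rho\Big),\qquad \frac d{dt}|v_j|=m\bar z_j+O(C_\delta D\rho).$$
Let $\mathcal E(t)$ be the largest deviation of any $|v_j|$ from $\rho_0\cosh u$, or of any matched regular $z_{jk}$ from $\rho_0\sinh u$. Then
$$\mathcal E(t)\le C\iota\rho_0+\int_0^tm\,\mathcal E+C_\delta\int_0^tD\rho,$$
so $\mathcal E\le C_\delta W\rho$ by Grönwall's inequality. Every regular point thus satisfies
$$\Big|y_kh(x_k)-\tfrac14\rho_0^2\cosh u\sinh u\Big|\le C_\delta\rho^2(W+\delta_0).$$
It follows that $\dot W\le C_\delta\rho^2(W+\delta_0)+\ell^{-2}$. A further application of Grönwall's inequality gives $W\le C_\delta(\delta_0+\ell^{-1})$. Choose $\delta_0$ small enough that on $[0,t_1]$
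$$\mathcal E\le\delta\rho,\qquad|y_kh(x_k)-\rho^2/16|\le\delta\qquad(k\text{ regular}).$$

These bounds give $|v_j|<2\rho$ and $\rho\le4$. Hence $m(t_1)=\delta$. At time $t_1$ we conclude that:

- $\rho^2/16\in[1-2\delta,1]$;
- all regular points have $|r_k|\le3\delta$;
- all $|v_j|$, and all matched regular $z_{jk}$, lie in $[1.9,2.1]$.

*Outliers.* Let $t_0<t_1$ be the time at which $u=1$. By (13), $|r_i|\le2$ up to $t_0$, so $I_{ji}(t_0)\le C_\delta\rho(t_0)$. On $[t_0,t_1]$ we have $\rho_0\sinh u\ge0.43\rho$. All regular points contribute nonnegatively to $Q_j$, and the other ordinary points contribute at least $-C_\delta\ell^{-5}\rho$ in total. The matched pairs therefore give $Q_j\ge\rho/12$.

By (11), every outlier $i$ and every neuron with $b_j=y_i$ satisfy $z_{ji}<0$ on $[t_0,t_1]$, and
$$z_{ji}(t_1)\le-\Gamma/4. \tag{14}$$

**Stage 2: the flow is trapped.** From now on, the integrals defining $I_{jk}$, $\Xi_{jk}$ and $\Theta$ start at $t_1$. Consider any interval $[t_1,T]$ on which:

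- $\Theta\le1/2$;
- $\max I_{jk}\le\ell^{10}$;
- every preactivation of a regular point stays within $1/2$ of its value at $t_1$.

We show that all three conditions hold strictly, so that they hold for all $T$. On this interval $1\le|v_j|\le3$.

*Points that are not regular.* Fix such a point $k$, and let $\bar I=\frac1p\sum_jI_{jk}$ and $\Xi=\max_j\Xi_{jk}$. Almost everywhere on $\{z_{jk}=0\}$ we have $q_{jk}=-\xi_{jk}$. Lemma A.2(1) therefore gives
$$\bar I\le\int\kappa_k|r_k|+\Xi\le|r_k(t_1)|+4\Xi+\Theta\Big(\max_j|z_{jk}(t_1)|+\bar I+\Xi\Big).$$
Since $\Theta\le1/2$, we can absorb $\bar I$ on the right. We also have $I_{jk}\le p\bar I\le\ell^2\bar I$.

For an ordinary point, $\Xi\le\iota\ell^{10}\le1$, so (12) yields $I_{jk}+|z_{jk}|\le C_\delta\ell^2$. This argument applies to regular points as well. An outlier then has $\Xi\le C_\delta\ell^4$, and (13) yields $I_{jk}+|z_{jk}|\le C_\delta\ell^6$. The second condition is thus strict.

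Let $R$ be the set of regular points, and write $\dot v_j=\frac4n\langle r_R,\sigma(z_j)_R\rangle+f_j$. The bounds just proved give
$$\int|f_j|\le\frac4n\sum_{k\notin R}I_{jk}\sup|z_{jk}|\le C_\delta\big(\ell^{-1}+\ell^{13}/n\big)=o(1).$$

*Regular points.* For $k\in R$, the matched neurons stay active, so $\kappa_k\ge1/5$. Also $\sigma(z_{jk})\le3$ and $\int\psi_j=o(1)$. In (2), the first term of $\dot v_j$ contributes nonpositively to $\frac d{dt}\|r_R\|^2$. Hence
$$\frac d{dt}\|r_R\|\le-\frac15\|r_R\|+\frac{3\sqrt n}p\sum_j(|f_j|+\psi_j).$$
Integrating gives $\int\|r_R\|\le16\delta\sqrt n$, and then $\Theta\le C\delta$. Lemma A.2(1) now gives, for each $k\in R$,
$$\int|r_k|\le5\big(3\delta+3\Theta+o(1)\big)\le C\delta.$$
Thus $I_{jk}\le C\delta$, and each regular preactivation moves by at most $C\delta$. These constants are absolute, so the first and third conditions are strict for small $\delta$.

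*Outliers.* Let $i$ be an outlier and $b_j=y_i$. As long as $z_{ji}<0$, we have $q_{ji}=0$. By (14),
$$z_{ji}(t)\le-\frac\Gamma4+\frac\Gamma n\sum_{k\text{ ordinary}}I_{jk}+\iota\ell^{10}\le\Gamma\Big(-\frac14+C\delta+o(1)\Big)\le-\frac\Gamma8.$$
So $z_{ji}$ never returns to zero, and $y_ih(x_i)\le0$ for all $t\ge t_0$. This proves part 2 of Theorem 3.2 for $\alpha=1$. ∎
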